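# What Can Replace the Q-Function in Asynchronous Distributed EM: A Converse Theorem and the Higher-Order DEM Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Distributed EM (DEM) algorithm a manager maximizes a sum of old and new $Q$-functions returned by workers, and convergence is generally only linear. We ask which other functions the workers may return, and how much can be gained.

First, consider a smooth report that depends only on the worker's data and the current parameter and is tangent to the worker's log likelihood. We prove that it is stable under all schedules and with all EM co-workers if and only if it is a global lower bound. Otherwise a periodic schedule drives some concave log likelihood to $-\infty$, although at most two workers are late in any iteration.

Second, for regular curved exponential families we construct global lower bounds with contact of arbitrarily high order $p$ from conditional moments at the current parameter. They need no Lipschitz constant and no line search, and their size is free of the sample size. The resulting higher-order DEM (HDEM) algorithm keeps the ascent property of DEM. Suppose that the parametrization is analytic, the initial level set is compact, the M steps are exact, and every worker reports infinitely often. Then the iterates converge, with order $p\ge2$ per epoch if the information at the limit is nonsingular. For all large $p$, the limit is a local maximum and is approached at least geometrically, even if the information is singular.

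Third, among lower bounds valid for all latent Gaussian location models, none that uses two conditional moments exceeds the $Q$-function. None that uses $2m$ moments improves the exponent in the $O(\varepsilon^{-2m/(2m-1)})$ epochs that HDEM needs to reach an average score of size $\varepsilon$.

## 1 Introduction

The EM algorithm never decreases the likelihood, and it converges linearly at a rate given by the fraction of missing information (Dempster et al., 1977). Srivastava, DePalma and Liu (2019) use the ascent property, in the form due to Neal and Hinton (1998), to run EM asynchronously. Their DEM algorithm stores the data on $K$ workers and performs an M step as soon as a $\gamma$-fraction of them has reported. The linear rate remains, and every iteration now costs a round of communication. Our goal is to find what asynchrony requires of an algorithm, and whether a linear rate is part of the price.

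Existing accelerations of EM do not answer this question. Efficient data augmentation reduces the missing information but generally leaves the rate linear (Liu et al., 1998; van Dyk, 2000). Newton, quasi-Newton, and extrapolation methods can be much faster (Louis, 1982; Jamshidian and Jennrich, 1997; Varadhan and Roland, 2008). They are usually made safe by evaluating the likelihood at a trial point, which means waiting for every worker. Incremental and variance-reduced EM algorithms visit fewer samples, but their guarantees for a score of size $\varepsilon$ still grow like $\varepsilon^{-2}$ (Karimi et al., 2019; Fort et al., 2021).

Minorize-maximize methods replace the $Q$-function by other lower bounds (Lange et al., 2000; Mairal, 2015). Bounds with higher-order contact give faster rates (Nesterov and Polyak, 2006; Birgin et al., 2017; Necoara and Lupu, 2020). The closest work is Lupu and Necoara (2021), who update such bounds on uniformly sampled subsets. Their Taylor bounds require a Lipschitz constant for a high derivative, which is rarely known for an incomplete-data likelihood and may be infinite. Lower bounds from moments are known in statistical mechanics and variational inference, where they approximate intractable integrals (Gordon, 1968; Leisink and Kappen, 2001; Bamler et al., 2017). Applied sample by sample, their logarithms do not add up to a message of fixed size.

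Our first result is a converse to the ascent theorem of Neal and Hinton. For smooth tangent reports without memory, and a manager that maximizes their sum, minorization is necessary for stability under all schedules (Theorem 4.1). A faster algorithm of this form must therefore come from a better global lower bound.

Our second result supplies such bounds for curved exponential families (Theorem 4.2). The first new polynomial bound comes from the inequality
$$
\log E e^{V}\ \ge\ \tfrac12EV^2+\tfrac16EV^3-\tfrac1{12}EV^4, \tag{1}
$$
which holds for every $V$ with mean zero and a finite fourth moment. EM replaces the right side by zero. Theorem 4.3 gives global convergence and higher-order rates for analytic models with a compact level set, with no bound on the waiting times of the workers. Theorem 4.4 shows that two moments cannot improve on EM unless more is known about the model.

The gain is in the number of communication rounds. HDEM has larger messages than DEM and a harder M step, although its M step does not touch the data. The cheapest version adds one matrix and one scalar to each message and has quadratic order. This paper is theoretical and reports no run times.

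## 2 Motivating example: a random-effects model

Let the missing effects be $y_i\sim N(\theta,1)$ and the observations be $z_i\mid y_i\sim N(y_i,99)$. The fraction of missing information is $0.99$. Starting at distance 1 from the maximum likelihood estimate, EM needs 1375 iterations to come within $10^{-6}$.

Now add the right side of (1) to the $Q$-function of each sample, where $V$ is the centered complete-data log likelihood ratio. The result is still a global lower bound, and maximizing it gives the error recursion $e_{t+1}=98.01(e_t-e_{t+1})^3$. The first nine errors are
$$
0.80,\ \ 0.61,\ \ 0.45,\ \ 0.30,\ \ 0.18,\ \ 0.085,\ \ 0.023,\ \ 1.1\times10^{-3},\ \ 1.1\times10^{-7}.
$$
This model can be fitted directly, but the bound makes no use of its Gaussian form. The same construction applies to finite mixtures and to the linear mixed-effects model that Srivastava et al. (2019) fit to the MovieLens ratings; see Section 5.

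## 3 Basic setup of asynchronous algorithms

The $n$ independent samples are divided among $K$ workers, and the log likelihood is $\mathcal L=\sum_k\mathcal L_k$. When worker $k$ receives a parameter value $c$, it computes a *report* $R_k(\cdot\mid c)$. This is a continuous function of the parameter with $R_k(c\mid c)=\mathcal L_k(c)$. The report is a *minorant* if $R_k(\theta\mid c)\le\mathcal L_k(\theta)$ for all $\theta$ and $c$.

**Scheme 1.** The manager starts at $\theta_0$ and repeats the following steps for $t=0,1,\ldots$

(a) Send $\theta_t$ to the workers and receive $R_k(\cdot\mid\theta_t)$ from those in a set $U_t$, where $U_0$ contains every worker.

(b) Let $S_t$ be the sum of the latest reports of all $K$ workers, and choose $\theta_{t+1}$ to maximize $S_t$.

The sequence $U_t$ is the *schedule*, and it may depend on the iterates. DEM is Scheme 1 with $Q$-functions as reports and $|U_t|\ge\gamma K$. As in DEM, unfinished computations are discarded.

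Put $F_0=\mathcal L(\theta_0)$ and $F_{t+1}=S_t(\theta_{t+1})$. If all reports are minorants, refreshing a report at $\theta_t$ cannot lower its value there. This gives the ascent property of Neal and Hinton (1998),
$$
F_t\le S_t(\theta_t)\le F_{t+1}\le\mathcal L(\theta_{t+1}). \tag{2}
$$

To obtain convergence under unbounded waiting times, we modify step (b). Divide the iterations into *epochs* $t_j\le t<t_{j+1}$, where $t_0=0$ and an epoch ends as soon as every worker has reported during it.

**Scheme 2.** Fix an integer $p\ge1$ and any $\nu>0$. In epoch $j$, perform step (a) and compute a proposal
$$
\tilde\theta_t\in\arg\max_\theta\big\{S_t(\theta)-n\nu\|\theta-\theta_{t_j}\|^{p+1}\big\}. \tag{3}
$$
Set $\theta_{t+1}=\tilde\theta_t$ if $S_t(\tilde\theta_t)\ge S_t(\theta_t)$, and $\theta_{t+1}=\theta_t$ otherwise.

Scheme 2 also satisfies (2) for minorants. It needs no further communication or waiting, and it reduces to Scheme 1 if $\nu=0$.

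## 4 Basic theory of HDEM

### 4.1 Notation and background

Sample $i$ has observed data $z_i$ and missing data $y_i$. Write $E_c$ for expectation given the observed data at parameter $c$. We add a constant to each $Q$-function so that $Q_k(c\mid c)=\mathcal L_k(c)$. Gradients of reports refer to the first argument. Sections 4.3 and 4.4 use the following assumptions.

1. The set $\Theta\subset\mathbb R^P$ is open, and the complete data have densities $h_i(y,z)\exp\{\eta(\theta)^TT_i(y,z)\}$ with $\eta:\Theta\to\mathbb R^d$ analytic. The integral $\int h_i(y,z_i)\exp\{\zeta^TT_i(y,z_i)\}\,dy$ is finite and positive for all $\zeta$ in an open set containing $\eta(\Theta)$.
2. The level set $\Theta_0=\{\theta\in\Theta:\mathcal L(\theta)\ge\mathcal L(\theta_0)\}$ is compact.
3. Every worker reports infinitely often.

Assumption 1 describes a regular curved exponential family, with the normalizing terms absorbed through constant coordinates of $T_i$. It implies that each $\mathcal L_k$ is analytic. Assumption 3 is the scheduling assumption of Srivastava et al. (2019).

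Let $\bar T_i=T_i-E_cT_i$, $u=\eta(\theta)-\eta(c)$, and $V_i=u^T\bar T_i$. With sums over the samples of worker $k$,
$$
Q_k(\theta\mid c)=\mathcal L_k(c)+u^T\sum_iE_cT_i,\qquad
\mathcal L_k(\theta)=Q_k(\theta\mid c)+\sum_i\log E_ce^{V_i}. \tag{4}
$$

The *gap* of a report is $D_k(\theta\mid c)=\mathcal L_k(\theta)-R_k(\theta\mid c)$. Reports have *order $p$* if, for every compact subset of $\Theta$, there are $r_0>0$ and $M_1,\ldots,M_K$ such that
$$
\|\nabla D_k(\theta\mid c)\|\le M_k\|\theta-c\|^p \tag{5}
$$
whenever $c$ is in that subset and $\|\theta-c\|<r_0$. The $Q$-function has order 1.

### 4.2 Reports that tolerate asynchrony

In this subsection $\Theta$ is a closed ball, and Assumptions 1–3 are not imposed. Worker 1 has log likelihood $\mathcal L_1(\theta)$ and report $R(\theta\mid c)$. Both are twice continuously differentiable in all arguments, and $\nabla R(c\mid c)=\nabla\mathcal L_1(c)$.

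An *extension* adds a real parameter $\phi$ and finitely many workers. They hold independent data from models with parameter $(\theta,\phi)$ and report ordinary $Q$-functions. Call $R$ *stable* if the log likelihood is bounded below along Scheme 1 for every extension, starting point, and schedule.

**Theorem 4.1.** *The report $R$ is stable if and only if it is a minorant. If it is not a minorant, then for every $\gamma<1$ there are an extension, a starting point, and a periodic schedule such that*

1. *the log likelihood is concave with a unique maximizer, and every M step has a unique solution;*
2. *every worker reports in every period, at most two workers are absent from any $U_t$, and $|U_t|\ge\gamma K$; and*
3. *$\mathcal L(\theta_t,\phi_t)\to-\infty$.*

*On the same data, the iterates converge to the maximizer if all workers report in every iteration.*

All proofs are in the supplementary material. The violation of the lower bound may be arbitrarily small. For example, the Newton report is the quadratic Taylor expansion of $\mathcal L_1$. It is unstable for every smooth $\mathcal L_1$ that is not quadratic, because a nonzero cubic term takes both signs. The last statement of the theorem shows that asynchrony causes the failure.

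### 4.3 E and M steps of HDEM

By (4), improving the $Q$-function means bounding a cumulant generating function from below. Write $\kappa_j(V)$ for the $j$th cumulant of $V$. Set $C_1=0$, $C_2=1/3$, $C_3=1/12$, and $C_p=4/3$ for $p\ge4$. For odd $p$, define
$$
R_k(\theta\mid c)=Q_k(\theta\mid c)+\sum_i\bigg\{\sum_{j=2}^p\frac{\kappa_j(V_i)}{j!}-C_pE_cV_i^{p+1}\bigg\}, \tag{6}
$$
with cumulants taken under $E_c$. This is a polynomial of degree $p+1$ in $u$. The worker sends its coefficients, whose number depends only on $d$ and $p$.

A smaller message suffices for $p=2$. Let $A_k=\sum_iE_c\bar T_i\bar T_i^T$ be the missing information matrix for $\eta$, and let $\rho=(u^TA_ku)^{1/2}$. Let $\lambda_k>0$ be bounded on compact sets of $c$ and satisfy
$$
\sum_iE_c|V_i|^3\le\lambda_k\rho^3\quad\text{for all }u\in\mathbb R^d. \tag{7}
$$
If $A_k\ne0$, one choice is the largest eigenvalue of $A_k^+\sum_iE_c\{(\bar T_i^TA_k^+\bar T_i)^{1/2}\bar T_i\bar T_i^T\}$, where $A_k^+$ is the Moore–Penrose inverse. Define
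$$
R_k(\theta\mid c)=Q_k(\theta\mid c)+\omega(\rho),\qquad
\omega(\rho)=\frac{\rho^2}2-\frac{\lambda_k\rho^3}3\quad\text{for }\rho\le\frac1{4\lambda_k}, \tag{8}
$$
and continue $\omega$ linearly with slope $3/(16\lambda_k)$ for larger $\rho$.

**Theorem 4.2.** *If $p\ge1$, $EV=0$, and $E|V|^{p+1}<\infty$, then*
$$
\log Ee^V\ \ge\ \sum_{j=2}^p\frac{\kappa_j(V)}{j!}-C_pE|V|^{p+1}. \tag{9}
$$
*The constant $C_3=1/12$ cannot be reduced. Under Assumption 1, the report (6) is a minorant of order $p$, and the report (8) is a minorant of order 2.*

The remainder in Taylor's theorem involves a derivative at an unknown point. The remainder in (9) involves only the conditional distribution at $c$, which the worker already uses in its E step. The HDEM algorithm of order $p$ is Scheme 2 with the following steps.

**E step:** Each worker computes (6), or (8) if $p=2$, at $c=\theta_t$ and sends it to the manager.

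**M step:** After hearing from a $\gamma$-fraction of the workers, the manager solves (3) and accepts the proposal if it does not lower $S_t$.

The correction in (8) is nonnegative and convex in $u$. Linearizing it gives an ordinary complete-data objective with corrected sufficient statistics, so the manager can increase $S_t$ by steps of the usual EM form.

### 4.4 Rate of convergence of HDEM

The inequality of Łojasiewicz (1963) states that near any point $\theta'$ an analytic function satisfies
$$
\|\nabla\mathcal L(\theta)\|\ge a\,|\mathcal L(\theta)-\mathcal L(\theta')|^{1-1/N} \tag{10}
$$
for some $a>0$ and integer $N\ge2$. All stationary points in such a neighborhood have the same value of $\mathcal L$. By a finite cover, one $N$ therefore works for every $\theta'\in\Theta_0$, and we fix such an $N$.

Take $r_0$ and $M_k$ from (5) for the set $\Theta_0$. Put $M=\sum_kM_k/n$ and $\Delta=\{\max\mathcal L-\mathcal L(\theta_0)\}/n$.

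**Theorem 4.3.** *Suppose Assumptions 1–3 hold and Scheme 2 is run with minorants of order $p$. Then the ascent property (2) holds, and so do the following statements.*

1. *The sequence $\theta_t$ converges to a stationary point $\hat\theta$, and $\mathcal L(\theta)\le\mathcal L(\hat\theta)+n(M+\nu)\|\theta-\hat\theta\|^{p+1}$ for $\|\theta-\hat\theta\|<r_0$.*
2. *If $J>(\Delta/\nu)(2/r_0)^{p+1}$, some proposal in the first $J$ epochs satisfies*
$$
\frac1n\|\nabla\mathcal L(\tilde\theta_t)\|\le\{2^pM+(p+1)\nu\}\Big(\frac{\Delta}{\nu J}\Big)^{p/(p+1)}.
$$
3. *Let $e_j=\sup_{t\ge t_j}\|\theta_t-\hat\theta\|$. If $p\ge2$ and $\nabla^2\mathcal L(\hat\theta)$ is nonsingular, then $\hat\theta$ is a strict local maximum and $e_{j+1}=O(e_j^{\,p})$.*
4. *If $p\ge N$, then $\hat\theta$ is a local maximum and $e_j$ tends to zero at least geometrically. If the maximum is strict, then $e_{j+1}=O(e_j^{\,p/(N-1)})$.*

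The stationary points need not be isolated, and the bound in part 2 does not involve the lengths of the epochs. Part 4 removes two known defects of EM: convergence to saddle points (Wu, 1983) and sublinear convergence under singular information (Dwivedi et al., 2020). The order in part 3 also holds for Scheme 1 whenever its iterates converge to a local maximum with nonsingular information.

The exponents in parts 2 and 3 are those of regularized Taylor methods (Birgin et al., 2017; Necoara and Lupu, 2020). Here they are obtained together with ascent, for arbitrary schedules, by an algorithm that neither knows nor estimates $M$.

### 4.5 Limits of reports based on moments

Consider models in which $y_i\sim N(\theta,I_P)$ and $z_i$ given $y_i$ has a measurement density that is bounded in $y_i$ and free of $\theta$. The measurement density may vary with $i$. Let $H_i$ be the conditional law of $y_i$ given $z_i$ at parameter $c$.

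An *$r$-moment rule* computes $R_k(\theta\mid c)-\mathcal L_k(c)$ from $\theta$, $c$, and the moments of each $H_i$ up to order $r$. It is *valid* if it gives a minorant for all measurement densities. For smooth tangent rules, Theorem 4.1 shows that validity is the same as stability on every ball in all these models.

When $P=1$, let $G_i$ be the $m$-point Gauss quadrature rule of $H_i$. This is the law with $m$ atoms that has the same first $2m-1$ moments.

**Theorem 4.4.** *In these models the following statements hold.*

1. *Every valid 2-moment rule satisfies $R_k\le Q_k$.*
2. *If $P=1$, the largest valid $2m$-moment rule is*
$$
Q_k(\theta\mid c)+\sum_i\log\int e^{(\theta-c)(y-E_cy_i)}\,dG_i(y). \tag{11}
$$
3. *For every $m\ge1$ there is $a_m>0$ with the following property. For every small $\varepsilon>0$ there are a Gaussian random-effects model with $P=1$ and a starting point with $\Delta=1$ such that, with $\gamma=1$, any valid $2m$-moment rule and any M step that does not decrease $S_t$ need at least $a_m\varepsilon^{-2m/(2m-1)}$ iterations to reach $|\mathcal L'(\theta_t)|\le n\varepsilon$.*

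The $Q$-function is thus the one-point Gauss rule, and knowing the missing information matrix does not suffice to improve it. The report (6) with $p=2m-1$ uses $2m$ moments. In the models of part 3 it has $r_0=\infty$, and its $M$ is bounded in terms of $m$. The exponent in part 2 of Theorem 4.3 is therefore optimal among valid rules that use the same moments.

## 5 Applications

### 5.1 Linear mixed-effects models

Write the model of Srivastava et al. (2019) as
$$
z_i=X_i\beta+W_i\Gamma y_i+\epsilon_i,\qquad y_i\sim N(0,I),\quad\epsilon_i\sim N(0,\tau^2I).
$$
Here $\Gamma$ is an unrestricted lower triangular matrix and $\theta=(\beta,\Gamma,\tau^2)$ with $\tau^2>0$. Singular random-effects covariances $\Gamma\Gamma^T$ correspond to interior points of $\Theta$.

**Corollary 5.1.** *Suppose that $\sum_iX_i^TX_i$ and $\sum_iW_i^TW_i$ are nonsingular and that $\min_{\beta,b_1,\ldots,b_n}\sum_i\|z_i-X_i\beta-W_ib_i\|^2>0$. Then Assumptions 1 and 2 hold for every starting point, so Theorem 4.3 applies to every schedule satisfying Assumption 3. If $A_k\neq0$, one may take $\lambda_k=(15\ell_k)^{1/2}$ in (8), where $\ell_k$ is the largest eigenvalue of $A_k^+E_c\bar T_i\bar T_i^T$ over the samples of worker $k$.*

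In this model the second-order report needs only conditional covariances. This agrees with Theorem 4.4, because the choice of $\lambda_k$ uses the Gaussian form of the conditional law.

### 5.2 An overspecified mixture

Fit $\frac12N(\theta,1)+\frac12N(-\theta,1)$ to $n$ independent $N(0,1)$ observations, with the component labels as missing data. The statistical error has order $n^{-1/4}$. The known guarantees for reaching it are about $n^{1/2}$ iterations for EM and, from a suitable starting point, about $\log n$ iterations for Newton's method (Dwivedi et al., 2020; Ho et al., 2020).

**Corollary 5.2.** *Fix $\theta_0$, $\nu>0$, and $\alpha\in(0,1)$. There is a constant $C$ such that, for all large $n$, the following holds with probability at least $1-\alpha$. For every partition of the data and every schedule satisfying Assumption 3, all iterates of HDEM with $p=5$ satisfy $|\theta_t|\le Cn^{-1/4}$ after $C\log\log n$ epochs.*

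## 6 Discussion

Within Scheme 1, smooth tangent reports must be minorants to be stable under all schedules. Minorization does not force a linear rate. In regular curved exponential families, a third absolute moment gives a report of order 2, and $2m$ moments give a report of order $2m-1$.

Theorems 4.1 and 4.4 are worst-case statements about reports without memory. They do not cover workers that learn from their past errors, managers that wait for a likelihood evaluation, or guarantees restricted to random schedules. Theorem 4.4 also leaves room for bounds tailored to a particular model.

The positive results assume that (3) is solved exactly, and this problem need not be concave. The ascent property (2) holds for arbitrary proposals, but part 4 of Theorem 4.3 uses exact maximization. The threshold $N$ depends on the data and the level set and is usually unknown. Since (6) has about $d^{p+1}$ coefficients, orders 2 and 3 are the natural candidates for numerical study.

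## References

Absil, P.-A., Mahony, R. and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 531–547.

Bamler, R., Zhang, C., Opper, M. and Mandt, S. (2017). Perturbative black box variational inference. arXiv:1709.07433.

Birgin, E. G., Gardenghi, J. L., Martínez, J. M., Santos, S. A. and Toint, P. L. (2017). Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.* 163, 359–368.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39, 1–38.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M. J., Jordan, M. I. and Yu, B. (2020). Singularity, misspecification and the convergence rate of EM. *Ann. Statist.* 48, 3161–3182.

Fort, G., Gach, P. and Moulines, E. (2021). Fast incremental expectation maximization for finite-sum optimization: nonasymptotic convergence. arXiv:2012.14670.

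Gautschi, W. (2004). *Orthogonal Polynomials: Computation and Approximation*. Oxford University Press.

Gordon, R. G. (1968). Error bounds in equilibrium statistical mechanics. *J. Math. Phys.* 9, 655–663.

Ho, N., Khamaru, K., Dwivedi, R., Wainwright, M. J., Jordan, M. I. and Yu, B. (2020). Instability, computational efficiency and statistical accuracy. arXiv:2005.11411.

Jamshidian, M. and Jennrich, R. I. (1997). Acceleration of the EM algorithm by using quasi-Newton methods. *J. R. Stat. Soc. B* 59, 569–587.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer.

Karimi, B., Wai, H.-T., Moulines, E. and Lavielle, M. (2019). On the global convergence of (fast) incremental expectation maximization methods. arXiv:1910.12521.

Kopecká, E. and Paszkiewicz, A. (2017). Strange products of projections. *Israel J. Math.* 219, 271–286.

Lange, K., Hunter, D. R. and Yang, I. (2000). Optimization transfer using surrogate objective functions. *J. Comput. Graph. Statist.* 9, 1–20.

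Leisink, M. A. R. and Kappen, H. J. (2001). A tighter bound for graphical models. *Neural Comput.* 13, 2149–2171.

Liu, C., Rubin, D. B. and Wu, Y. N. (1998). Parameter expansion to accelerate EM: the PX-EM algorithm. *Biometrika* 85, 755–770.

Łojasiewicz, S. (1963). Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 87–89.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *J. R. Stat. Soc. B* 44, 226–233.

Lupu, D. and Necoara, I. (2021). Convergence analysis of stochastic higher-order majorization-minimization algorithms. arXiv:2103.07984.

Mairal, J. (2015). Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.* 25, 829–855.

Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, Kluwer, 355–368.

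Necoara, I. and Lupu, D. (2020). A systematic approach to general higher-order majorization-minimization algorithms for (non)convex optimization. arXiv:2010.13893.

Nesterov, Y. and Polyak, B. T. (2006). Cubic regularization of Newton method and its global performance. *Math. Program.* 108, 177–205.

Srivastava, S., DePalma, G. and Liu, C. (2019). An asynchronous distributed expectation maximization algorithm for massive data: the DEM algorithm. *J. Comput. Graph. Statist.* 28, 233–243. arXiv:1806.07533.

van Dyk, D. A. (2000). Fitting mixed-effects models using efficient EM-type algorithms. *J. Comput. Graph. Statist.* 9, 78–98.

Varadhan, R. and Roland, C. (2008). Simple and globally convergent methods for accelerating the convergence of any EM algorithm. *Scand. J. Stat.* 35, 335–353.

Willems, J. C. (1972). Dissipative dynamical systems, part I: general theory. *Arch. Ration. Mech. Anal.* 45, 321–351.

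Wu, C. F. J. (1983). On the convergence properties of the EM algorithm. *Ann. Statist.* 11, 95–103.

---

# Supplementary Material

## S1 Proofs of the theorems in Section 4

### S1.1 Proof of Theorem 4.1

A minorant is stable by (2). For the converse, suppose that $v=R(x\mid c)-\mathcal L_1(x)>0$ for some $x,c\in\Theta$. We move $\theta$ from $c$ to $x$ while worker 1 is silent, and back while it reports. Each round trip converts part of the excess $v$ into an increase of $\phi$. The accounting is in the spirit of dissipativity theory (Willems, 1972). Steering by many nearly lossless steps is familiar from products of projections (Kopecká and Paszkiewicz, 2017).

*The extension.* Choose $\Lambda>0$ so that the operator norms of $\nabla^2\mathcal L_1$, $\nabla^2_{\theta\theta}R$, and $\nabla^2_{\theta c}R$ are at most $\Lambda/4$. For an integer $J$, let $x_j=c+(j/J)(x-c)$ for $0\le j\le J$, and let $x_j=x_{2J-j}$ for $J<j\le2J$. For $1\le j\le2J$, put
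$$
c_j=\begin{cases}c,&j\le J,\\x_{j-1},&j>J,\end{cases}
\qquad g_j=\Lambda x_j-\nabla R(x_j\mid c_j).
$$
The terms involving $\Lambda$ below form a Riemann sum for a gradient along a closed path. Using tangency on the return path, as $J\to\infty$,
$$
-\sum_{j=1}^{2J}g_j^T(x_j-x_{j-1})\to\{R(x\mid c)-R(c\mid c)\}+\{\mathcal L_1(c)-\mathcal L_1(x)\}=v.
$$
Fix $J$ so that this sum is at least $3v/4$ and $2/(2J+2)\le1-\gamma$. Put $\alpha=8J/v$.

Worker 2 has a $N(\theta,I/\Lambda)$ vector observed at 0, a Laplace variable with location $\phi$ observed at 0, and another $N(\theta,I/\Lambda)$ vector that is missing. Up to a constant, its report at $(\theta',\phi')$ is
$$
-\tfrac\Lambda2\|\theta\|^2-|\phi|-\tfrac\Lambda2\|\theta-\theta'\|^2.
$$
There are also $2J$ auxiliary workers. The $j$th has one missing response with law $N(\phi+g_j^T\theta,1/\alpha)$. Its log likelihood is zero, and its report is $-\frac\alpha2\{\phi-\phi'+g_j^T(\theta-\theta')\}^2$.

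The total log likelihood is $\mathcal L_1(\theta)-\frac\Lambda2\|\theta\|^2-|\phi|$, which is concave with a unique maximizer. Every $S_t$ is strongly concave. This proves part 1.

*The schedule.* A period consists of $2J$ phases of equal length. In the first iteration of phase $j$ everyone reports, except worker 1 when $2\le j\le J$. In the remaining iterations everyone reports except worker 1 and auxiliary worker $j$. This gives part 2.

*One phase.* For now, replace $-|\phi|$ by $-\phi$. Let phase $j$ start at $(\theta^-,\phi^-)$, and let $b$ be the point at which worker 1 computed the report used in this phase. Use the coordinates $\zeta=(\theta,y)$, where $y=\phi-\phi^-+g_j^T(\theta-\theta^-)$. Up to a constant, each iteration maximizes $\Phi(\zeta)-q_j(\zeta-\zeta_t)$. Here $q_j$ is a nonnegative quadratic form depending only on $j$, and
$$
\Phi(\theta,y)=R(\theta\mid b)-\tfrac\Lambda2\|\theta\|^2+g_j^T\theta-y-\tfrac\alpha2y^2.
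$$
The maximizer of $\Phi$ is $\zeta^*=(\theta^*,-1/\alpha)$, and $\theta^*=x_j$ if $b=c_j$. The function is $(3\Lambda/4)$-strongly concave in $\theta$, and its gradient is $(\Lambda/4)$-Lipschitz in $b$. Hence
$$
\|\theta^*-x_j\|\le\|b-c_j\|/3. \tag{12}
$$

Let $\mu=\min(3\Lambda/4,\alpha)$, and choose $h\ge\mu$ with $q_j(\zeta)\le h\|\zeta\|^2/2$ for all $j$. Put $d_t=\Phi(\zeta^*)-\Phi(\zeta_t)$, so that $d_t\ge\mu\|\zeta_t-\zeta^*\|^2/2$. Compare $\zeta_{t+1}$ with $\zeta_t+s(\zeta^*-\zeta_t)$ for $s=\mu/(2h)$. This gives
$$
d_{t+1}\le(1-s+hs^2/\mu)\,d_t=\{1-\mu/(4h)\}\,d_t.
$$
The phase starts at $\zeta=(\theta^-,0)$, so its initial $d_t$ is bounded uniformly in $j$, $b$, $\theta^-$, and $\phi^-$. Thus $y$ is uniformly bounded during the phase. For any $\epsilon>0$, we can fix the phase length so that every phase ends within $\epsilon$ of its $\zeta^*$. Choose $\epsilon$ with $\epsilon\sum_j(1+4\|g_j\|)\le v/4$.

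*One period.* Start at $\theta_0=c$. The point $b$ is always either $\theta_0$ or the endpoint of an earlier phase with target $c_j$. By (12) and induction, phase $j$ always ends with $\|\theta-x_j\|\le2\epsilon$. The change in $\phi$ over phase $j$ is therefore at least
$$
-1/\alpha-g_j^T(x_j-x_{j-1})-\epsilon(1+4\|g_j\|).
$$
Summing over $j$, the parameter $\phi$ increases by at least $v/4$ in every period.

Within a period, $\phi$ moves by at most a fixed constant. If $\phi_0$ exceeds this constant, then $\phi_t>0$ for all $t$ and $\phi_t\to\infty$. Since $-|\phi|\le-\phi$ with equality for $\phi>0$, these iterates also solve the original M steps. This proves part 3.

*The synchronous case.* Write $\xi=(\theta,\phi)$. Tangency gives $|R(\theta\mid\theta')-\mathcal L_1(\theta)|\le\Lambda\|\theta-\theta'\|^2/4$. When all workers report, it follows that $\mathcal L(\xi)-C\|\xi-\xi_t\|^2\le S_t(\xi)\le\mathcal L(\xi)$ for a constant $C$. So $\mathcal L(\xi_t)$ is nondecreasing and $\xi_t$ is bounded. By concavity, for every $s\in(0,1)$,
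$$
\mathcal L(\xi_{t+1})-\mathcal L(\xi_t)\ge s\{\max\mathcal L-\mathcal L(\xi_t)\}-C's^2.
$$
The left side tends to zero and $s$ is arbitrary. Hence $\mathcal L(\xi_t)\to\max\mathcal L$, and $\xi_t$ converges to the unique maximizer. ∎

### S1.2 Proof of Theorem 4.2

*General $p$.* The case $p=1$ is Jensen's inequality. Assume $s=(E|V|^{p+1})^{1/(p+1)}>0$. Let $p'$ be the odd number among $p$ and $p+1$, and put $g(w)=\sum_{j=2}^{p'}E(V^j)w^j/j!$. Taylor polynomials of odd degree lie below the exponential function, so $Ee^V\ge1+g(1)$. This first step is the bound used by Bamler et al. (2017).

Expand $\log\{1+g(w)\}=\sum_{j\ge2}a_jw^j$. Then $a_j=\kappa_j(V)/j!$ for $j\le p$. Since $|EV^j|\le s^j$ for $j\le p'$, the coefficients of $g(w/s)$ have absolute sum at most $e-2<1$. The logarithmic series gives
$$
\sum_{j\ge2}|a_j|s^{-j}\le-\log(3-e)<4/3.
$$
If $s\ge1$, then $\sum_{j\le p}a_j\le\frac43s^{p+1}$, and (9) with constant $4/3$ follows from $\log Ee^V\ge0$. If $s<1$, the series converges at $w=1$ and $\sum_{j>p}|a_j|\le\frac43s^{p+1}$, which gives the same conclusion.

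*The cases $p=2$ and $p=3$.* Every law with mean zero is a mixture of mean-zero laws with at most two atoms (Kallenberg, 2002, Chapter 14). For $p\le3$, the right side of (9) is linear in the law and the left side is concave. It is therefore enough to let $V$ take two values $a<0<b$.

Put $\sigma^2=-ab$ and $\delta=a+b$. From $V^2=\delta V+\sigma^2$ we get $EV^3=\sigma^2\delta$ and $EV^4=\sigma^2(\sigma^2+\delta^2)$. The same identity shows that $\psi(t)=\log Ee^{tV}$ satisfies $\psi''=\sigma^2+\delta\psi'-\psi'^2$. Hence $(\log\psi'')'=\delta-2\psi'$, and
$$
\psi''(t)=\sigma^2e^{\delta t-2\psi(t)}\ge\sigma^2\{1+\delta t-2\psi(t)\}. \tag{13}
$$

For $t\ge0$ we have $\psi(t)\le bt$. Integrating (13) twice gives $\psi(1)\ge\sigma^2/2-\sigma^2(b-a)/6$. Also,
$$
E|V|^3=\sigma^2\frac{a^2+b^2}{b-a}\ge\frac{\sigma^2(b-a)}2.
$$
This proves the case $p=2$.

For $p=3$, let $q(t)=\sigma^2\{t^2/2+\delta t^3/6-(\sigma^2+\delta^2)t^4/12\}$. Then
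$$
q''+2\sigma^2q=\sigma^2(1+\delta t)-\sigma^2t^2\Big\{\delta^2-\frac{\delta\sigma^2t}3+\frac{\sigma^4t^2}6+\frac{\sigma^2\delta^2t^2}6\Big\}.
$$
The expression in braces is nonnegative. By (13), $f=(\psi-q)''+2\sigma^2(\psi-q)\ge0$. Since $\psi-q$ and its derivative vanish at zero,
$$
\psi(t)-q(t)=\int_0^t\frac{\sin\{\sqrt2\sigma(t-r)\}}{\sqrt2\sigma}f(r)\,dr\ge0
\qquad\text{for }0\le t\le t^*=\frac{\pi}{\sqrt2\sigma}.
$$
This suffices if $t^*\ge1$. For $t\ge t^*$,
$$
\{q(t)/t\}'=\sigma^2\Big\{\frac12+\frac{\delta t}3-\frac{(\sigma^2+\delta^2)t^2}4\Big\}\le\sigma^2\Big(\frac12+\frac19-\frac{\pi^2}8\Big)<0,
$$
while $\psi(t)/t$ is nondecreasing by convexity. If $t^*<1$, then $\psi(1)\ge\psi(t^*)/t^*\ge q(t^*)/t^*\ge q(1)$. The expansion $\log\cosh t=t^2/2-t^4/12+O(t^6)$ shows that $1/12$ cannot be reduced.

*The report (6).* Minorization follows from (4) and (9). By Assumption 1, $\Psi(u)=\sum_i\log E_ce^{u^T\bar T_i}$ is analytic in $(u,c)$ near $u=0$. The cumulant sum in (6) is its Taylor polynomial of degree $p$. The gap therefore has gradient $O(\|u\|^p)$ in $u$, uniformly on compact sets of $c$. The chain rule gives (5).

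*The report (8).* Write $\lambda=\lambda_k$. By (7) and (9), $\Psi(u)\ge\omega_0(\rho)=\rho^2/2-\lambda\rho^3/3$. On $[1/(4\lambda),3/(4\lambda)]$ we have $\omega_0'\ge3/(16\lambda)$, so $\omega\le\omega_0$ up to $3/(4\lambda)$. For larger $\rho$, put $s=3/(4\lambda\rho)<1$. Convexity of $\Psi$ and $\Psi(0)=0$ give
$$
\Psi(u)\ge\Psi(su)/s\ge\omega_0(s\rho)/s=3\rho/(16\lambda)\ge\omega(\rho).
$$
Near $u=0$, the gap is $\Psi(u)-\rho^2/2+\lambda\rho^3/3$. Its gradient is $O(\|u\|^2)$, which gives order 2.

It remains to check the suggested $\lambda_k$. Each $\bar T_i$ lies in the range of $A_k$ almost surely, so $|V_i|\le\rho\,(\bar T_i^TA_k^+\bar T_i)^{1/2}$. Multiplying by $V_i^2$, taking expectations, and summing gives (7). The conditional laws at different $c$ have the same null sets, so the range of $A_k$ does not depend on $c$. Thus $A_k^+$ is continuous in $c$, and $\lambda_k$ is bounded on compact sets. ∎

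### S1.3 Proof of Theorem 4.3

*Movement within an epoch.* In epoch $j$, write $\pi(\theta)=n\nu\|\theta-\theta_{t_j}\|^{p+1}$. Whether or not the proposal is accepted,
$$
F_{t+1}-\pi(\theta_{t+1})\ge S_t(\theta_t)-\pi(\theta_t)\ge F_t-\pi(\theta_t)\ge F_{t_j},
$$
where the last inequality follows by induction. Since $S_t\le\mathcal L$, every point that does at least as well as $\theta_t$ in (3) lies in the compact set $\Theta_0$. Proposals therefore exist and lie in $\Theta_0$. The acceptance rule gives (2), so $F_t$ increases to a limit $\hat F$.

Define $w_j$ by $n\nu w_j^{p+1}=F_{t_{j+1}}-F_{t_j}$. The last display shows that $\|\theta_t-\theta_{t_j}\|\le w_j$ for $t_j\le t\le t_{j+1}$. A rejected proposal has $\pi(\tilde\theta_t)<\pi(\theta_t)$, so all proposals of the epoch satisfy the same bound. Moreover, $\sum_jw_j^{p+1}\le\Delta/\nu$.

Let $S^j$ and $\vartheta_j$ be the sum of reports and the proposal in the last iteration of epoch $j$. All reports in $S^j$ were computed during that epoch. By (3) and the acceptance rule,
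$$
S^j(\theta)-\pi(\theta)\le S^j(\vartheta_j)\le F_{t_{j+1}}\quad\text{for all }\theta\in\Theta. \tag{14}
$$
If $2w_j<r_0$, the first-order condition for $\vartheta_j$ and (5) give
$$
\|\nabla\mathcal L(\vartheta_j)\|\le n\{2^pM+(p+1)\nu\}w_j^p. \tag{15}
$$
Some $j<J$ has $w_j^{p+1}\le\Delta/(\nu J)$. This proves part 2.

*Limit points.* Integrating (5) gives $D_k(\theta\mid c)\le M_k\|\theta-c\|^{p+1}$ for $\|\theta-c\|<r_0$. Since $w_j\to0$, we get $\mathcal L(\theta_{t_j})-F_{t_j}\to0$. Uniform continuity on $\Theta_0$ then gives $\mathcal L(\theta_t)\to\hat F$. Any limit point $\hat\theta$ of $\theta_t$ is also a limit point of $\theta_{t_j}$. Passing to the limit in (14) gives
$$
\mathcal L(\theta)\le\mathcal L(\hat\theta)+n(M+\nu)\|\theta-\hat\theta\|^{p+1}\quad\text{for }\|\theta-\hat\theta\|<r_0. \tag{16}
$$
In particular, $\hat\theta$ is stationary.

*Convergence.* We adapt the finite-length argument of Absil et al. (2005) to epochs. Below, $C$ denotes constants free of $j$ and $t$. The set of limit points is compact, so (10) holds near it with $\mathcal L(\theta')=\hat F$ and a common $a$.

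Put $\delta_j=\hat F-F_{t_j}$, so that $\delta_j-\delta_{j+1}=n\nu w_j^{p+1}$. By (10), (14), and (15), for large $j$,
$$
\delta_{j+1}\le|\hat F-\mathcal L(\vartheta_j)|+Cw_j^{p+1}\le Cw_j^q,
\qquad q=\min\Big(\frac{pN}{N-1},\,p+1\Big)>p. \tag{17}
$$
If $\delta_{j+1}\ge\delta_j/2>0$, then
$$
w_j=\frac{\delta_j-\delta_{j+1}}{n\nu w_j^p}\le C\frac{\delta_j-\delta_{j+1}}{\delta_j^{p/q}}\le C\big(\delta_j^{1-p/q}-\delta_{j+1}^{1-p/q}\big).
$$
Otherwise,
$$
w_j\le C\delta_j^{1/(p+1)}\le C\big(\delta_j^{1/(p+1)}-\delta_{j+1}^{1/(p+1)}\big).
$$
Both bounds telescope, so $\sum_jw_j<\infty$ and $\theta_t$ converges. Together with (16), this proves part 1.

*Local order.* Suppose that, for some $a'>0$ and $s\ge2$,
$$
\mathcal L(\hat\theta)-\mathcal L(\theta)\ge a'\|\theta-\hat\theta\|^s\quad\text{near }\hat\theta. \tag{18}
$$
Take $j$ large and $t\ge t_{j+1}-1$, and let $\pi$ be the penalty used in iteration $t$. The center of $\pi$, the points at which the reports in $S_t$ were computed, and $\theta_t$ and $\theta_{t+1}$ are all within $e_j$ of $\hat\theta$. The proposal is within $3e_j$ of $\hat\theta$.

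On the ball of radius $3e_j$ around $\hat\theta$, both $\mathcal L-S_t$ and $\pi$ are $Ce_j^p$-Lipschitz. Comparing $\tilde\theta_t$ with $\hat\theta$ in (3) gives
$$
a'\|\tilde\theta_t-\hat\theta\|^s\le Ce_j^p\|\tilde\theta_t-\hat\theta\|.
$$
Since $S_t(\theta_{t+1})\ge S_t(\tilde\theta_t)\ge S_t(\hat\theta)+\pi(\tilde\theta_t)-\pi(\hat\theta)$, we also have
$$
a'\|\theta_{t+1}-\hat\theta\|^s\le Ce_j^p\big(\|\theta_{t+1}-\hat\theta\|+\|\tilde\theta_t-\hat\theta\|\big).
$$
These inequalities imply $e_{j+1}\le Ce_j^{p/(s-1)}$. The argument also applies when $\nu=0$, since every proposal is then accepted.

If $p\ge2$, then (16) makes the Hessian at $\hat\theta$ negative semidefinite. If it is nonsingular, (18) holds with $s=2$. This proves part 3.

*Singular information.* Let $p\ge N$. Then $q=p+1$ in (17), so $\delta_{j+1}\le C(\delta_j-\delta_{j+1})$. Hence $\delta_j$, $w_j$, and $e_j\le2\sum_{i\ge j}w_i$ all tend to zero geometrically.

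Suppose that $\hat\theta$ is not a local maximum. For small $r>0$, take a point within $r$ of $\hat\theta$ where $\mathcal L>\hat F$, and follow the unit-speed gradient ascent curve for length $r$. By (10), the gradient does not vanish on this curve, and $(\mathcal L-\hat F)^{1/N}$ increases at rate at least $a/N$. At the endpoint, (16) gives $(ar/N)^N\le C(2r)^{p+1}$. This is false for small $r$.

If the maximum is strict, follow the same curve from a point $\theta$ near $\hat\theta$. Now $(\hat F-\mathcal L)^{1/N}$ decreases at rate at least $a/N$. The curve reaches the level $\hat F$ within length $(N/a)\{\hat F-\mathcal L(\theta)\}^{1/N}$, and its endpoint must be $\hat\theta$. Thus (18) holds with $s=N$, which completes part 4. ∎

### S1.4 Proof of Theorem 4.4

We use the classical remainder formula for Gauss quadrature (Gautschi, 2004, Section 1.4). If a law $H$ on $\mathbb R$ has a density and finite moments, and $f$ is integrable with $f^{(2m)}>0$, then its $m$-point rule $G$ satisfies $\int f\,dG<\int f\,dH$. In particular, (11) is valid.

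*Parts 1 and 2.* Fix $\theta$ and $c$, and put $v=\theta-c$. Let $H$ be one of the laws $H_i$. In part 1, let $m=1$ and let $G$ be the point mass at the mean of $H$. In part 2, let $G$ be its Gauss rule. Write $\mu(\cdot)$ for the vector of moments of all monomials of degrees $1,\ldots,2m$. Let $\mathcal H$ be the set of laws with bounded, compactly supported densities. We claim that
$$
\inf\Big\{\int e^{v^Ty}dH':H'\in\mathcal H,\ \mu(H')=\mu(H)\Big\}\le\int e^{v^Ty}dG. \tag{19}
$$

First, $\mu(H)$ is interior to the convex set $\mu(\mathcal H)$. Otherwise, separation gives a nonconstant polynomial $f$ with $\int f\,dH'\ge\int f\,dH$ for all $H'\in\mathcal H$. Then $f\ge\int f\,dH$ everywhere, so $f$ is constant $H$-almost surely. This is impossible because $H$ has a density. Hence there is a finite set $\mathcal H_0\subset\mathcal H$ with $\mu(H)$ interior to the convex hull of $\mu(\mathcal H_0)$.

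Next, the moments of $G$ and $H$ agree below order $2m$. In both cases, the difference at order $2m$ has the form
$$
\int y^{\otimes2m}\,d(H-G)=\sum_{l=1}^Pb_l^{\otimes2m}.
$$
Choose the signs of the vectors $b_l$ so that $v^Tb_l\le0$. For large $s$, set
$$
G_s=(1-Ps^{-2m})G+s^{-2m}\sum_l\delta_{sb_l},
$$
where $\delta_x$ is the point mass at $x$. As $s\to\infty$, we have $\mu(G_s)\to\mu(H)$ and $\int e^{v^Ty}dG_s\to\int e^{v^Ty}dG$. Spreading each atom over a small enough ball preserves both limits and puts $G_s$ in $\mathcal H$.

Fix $\epsilon\in(0,1)$. For large $s$, there is a mixture $H_s$ of the laws in $\mathcal H_0$ such that $(1-\epsilon)G_s+\epsilon H_s$ has moments exactly $\mu(H)$. The integrals $\int e^{v^Ty}dH_s$ are bounded independently of $s$ and $\epsilon$. Letting $s\to\infty$ and then $\epsilon\to0$ proves (19).

Every $H'\in\mathcal H$ is the conditional law at $c$ in some measurement model. Indeed, let $z$ be binary, take $\Pr(z=1\mid y)$ proportional to the ratio of the density of $H'$ to that of $N(c,I_P)$, and observe $z=1$. A $2m$-moment rule gives the same value of $R_k-Q_k$ when each $H_i$ is replaced by a law with the same moments. Validity, (4), and (19) now prove both parts.

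*Part 3.* Let $z_i\mid y_i\sim N(y_i,\tau^2)$ with $1+\tau^2=1/(2\varepsilon^2)$ and $\varepsilon\le1/2$. Up to a constant, $\mathcal L(\theta)=-n\varepsilon^2(\theta-\bar z)^2$. Start at $\theta_0=\bar z+1/\varepsilon$, so that $\Delta=1$. Every $H_i$ is normal with variance $\sigma^2=\tau^2/(1+\tau^2)\in[1/2,1)$.

Let $G$ be the $m$-point Gauss rule of $N(0,1)$, and put $\chi(v)=v^2/2-\log\int e^{vy}dG$. This function is positive for $v\ne0$. It is asymptotic to a positive multiple of $v^{2m}$ at zero and to $v^2/2$ at infinity. Hence $\chi(v)\ge a\min(v^{2m},v^2)$ for some $a>0$ depending only on $m$.

Let $s_t=\theta_{t+1}-\theta_t$. Part 2 and $S_t(\theta_{t+1})\ge S_t(\theta_t)=\mathcal L(\theta_t)$ give
$$
n\chi(\sigma s_t)\le\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\le2n\varepsilon|s_t|.
$$
The second inequality uses concavity and $|\theta_t-\bar z|\le1/\varepsilon$, which follows from ascent. For small $\varepsilon$, we obtain $|s_t|\le C\varepsilon^{1/(2m-1)}$. The condition $|\mathcal L'(\theta_t)|\le n\varepsilon$ requires a total movement of at least $1/(2\varepsilon)$, which proves the bound.

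In this model the gap of (6) per sample is a constant multiple of $\sigma^{2m}(\theta-c)^{2m}$. This justifies the statement about $M$ and $r_0$ after the theorem. ∎

## S2 Proofs of the corollaries in Section 5

### S2.1 Proof of Corollary 5.1

The complete-data log density has the form in Assumption 1, with $T_i$ a polynomial of degree at most two in $y_i$. Its quadratic part in $y_i$ is negative definite at every $\eta(\theta)$. It remains so nearby, which gives the required integrability.

Let $n_{\rm obs}$ be the total number of responses, and let $s>0$ be the minimum in the statement. Put $r_i=z_i-X_i\beta$ and $\Omega_i=\tau^2I+W_i\Gamma\Gamma^TW_i^T$. Up to a constant,
$$
-2\mathcal L=\sum_i\big(\log\det\Omega_i+r_i^T\Omega_i^{-1}r_i\big)
\ge n_{\rm obs}\log\tau^2+\frac{s}{\tau^2}+\sum_i\log\Big(1+\frac{\|W_i\Gamma\|_F^2}{\tau^2}\Big).
$$
On a level set, this confines $\tau^2$ to a compact subinterval of $(0,\infty)$ and then bounds $\Gamma$. The $\Omega_i$ are therefore bounded above and below, which bounds the $r_i$ and hence $\beta$. This verifies Assumption 2.

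After an affine change of variables, $V_i=\sum_l\{a_l(\xi_l^2-1)+b_l\xi_l\}$ with independent standard normal $\xi_l$. Its variance is $\sigma_i^2=\sum_l(2a_l^2+b_l^2)$. Its fourth cumulant is $48\sum_l(a_l^4+a_l^2b_l^2)\le12\sigma_i^4$. Thus $E_cV_i^4\le15\sigma_i^4$, and the Cauchy–Schwarz inequality gives $E_c|V_i|^3\le\sqrt{15}\,\sigma_i^3$. Since $\sigma_i^2\le\ell_k\rho^2$ and $\sum_i\sigma_i^2=\rho^2$, condition (7) holds. Finally, $\ell_k\le1$, so $\lambda_k$ is bounded. ∎

### S2.2 Proof of Corollary 5.2

Here $\mathcal L(\theta)-\mathcal L(0)=\sum_i\log\cosh(\theta z_i)-n\theta^2/2$, and Assumptions 1 and 2 hold. For large $n$, with probability at least $1-\alpha$,
$$
\frac1n\sum_iz_i^6\le16,\qquad\#\{i:|z_i|\ge1\}\ge\frac n4,\qquad\Big|\frac1n\sum_iz_i^2-1\Big|\le Cn^{-1/2}.
$$
We work on this event. All constants below are free of $n$, the partition, and the schedule.

The sixth derivative of $\log\cosh$ is bounded, and $|V_i|\le2|z_i||\theta-c|$. Hence (5) holds with $p=5$, $r_0=\infty$, and $M\le C$.

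The function $\mathcal L$ is even, and for $\theta\ge0$,
$$
\frac{\mathcal L'(\theta)}n=\theta\Big(\frac1n\sum_iz_i^2-1\Big)-\frac1n\sum_i|z_i|\{\theta|z_i|-\tanh(\theta|z_i|)\}
\le Cn^{-1/2}\theta-\frac{\theta-\tanh\theta}4.
$$
It follows that $\Delta\le C$. It also follows that there are $a>0$ and $\varepsilon_n=C'n^{-1/4}$ such that, for $|\theta|\ge\varepsilon_n$,
$$
|\mathcal L'(\theta)|\ge an\min(|\theta|^3,|\theta|),\qquad
\mathcal L(0)-\mathcal L(\theta)\ge an\min(\theta^4,\theta^2). \tag{20}
$$

Fix a small $r>0$. Within a bounded number of epochs, some $w_j$ falls below any prescribed positive constant. By (15) and the first bound in (20), for large $n$ this gives an epoch whose iterates all lie in $[-r,r]$.

Whenever all iterates of an epoch lie in $[-r,r]$, taking $\theta=0$ in (14) and using (2) gives $\mathcal L(\theta_t)\ge\mathcal L(0)-Cnr^6$ in all later epochs. For small $r$, the second bound in (20) then gives $|\theta_t|\le\max(\varepsilon_n,Cr^{3/2})$ in those epochs. Repeating this step reaches $\varepsilon_n$ after $O(\log\log n)$ further epochs. ∎
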